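# A Sharp Adaptation-Rate Threshold for Second-Order-Surface Sliding Mode Control with Zero or Small Surrogate Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the adaptive second-order-surface controller and disturbance observer of Lee, Cho and Oliveira in their implemented form, in which a surrogate signal replaces the error acceleration. The surrogate is assumed to be zero, or sufficiently small together with its derivative, and the disturbance is assumed to be Lipschitz. With the exact acceleration, the adaptive gain is bounded at every adaptation rate. With the surrogate, there is a sharp critical rate, given by one-dimensional integrals and independent of the number of axes. Below this rate, the errors, gain and input rate are ultimately bounded from every initial state, and any accuracy is attainable with a large gain floor and a small enough surrogate. Above it, the gain and the input peaks grow exponentially from an open set of initial states, even without disturbance. For a zero surrogate, the position error tends to zero during this growth. For a zero surrogate, the gain is bounded for every boundary-layer width exactly when the adaptation rate is at most six times the slope of the first-order surface. The results concern the continuous-time loop without noise or saturation, and the critical rate itself is left undecided.

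**Keywords:** Spacecraft formation flying; Adaptive sliding mode control; Surrogate derivative; Parametric resonance; Averaging

## 1. Introduction

Formation keeping calls for continuous control laws that reject disturbances of unknown size. Cho et al. (2020) proposed a smooth adaptive law for this purpose, and Jeon et al. (2024) applied a law of the same kind to a distributed space telescope. Lee et al. (2026a) let the adaptive gain act on the input rate, so that it regulates a second-order sliding surface in both a disturbance observer (SMDO) and a tracking controller (ASMC). That surface contains the error acceleration. To avoid differentiation, they took the acceleration from a simulated parallel branch.

This substitution changes the feedback structure. The exact surface obeys a first-order equation, whereas the implemented surface belongs to a third-order nonlinear loop with an adaptive integral gain. Lee et al. (2026a) assume a bounded input rate and carry the estimates for the exact loop over to the implemented one. Their revision (Lee et al., 2026b) replaces the branch by a model-assisted filter and establishes boundedness for that different loop. It remains to be determined when the surrogate loop is stable and, in particular, whether the acceleration can simply be omitted.

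Related theory does not settle this question. Corless (1991) and Ilchmann and Ryan (1994) treated high-gain adaptation with nondecreasing gains, and Plestan et al. (2010) allowed decreasing gains for sliding variables of relative degree one. Ioannou and Kokotović (1984) and Rohrs et al. (1985) exhibited instabilities of adaptive schemes under unmodeled dynamics, including instability caused by fast adaptation. Kokotović et al. (1985) and Fu and Sastry (1986) studied stability and instability under slow adaptation, the latter by averaging. Zhao et al. (2026) obtained exact global stability regions for nonlinear plants under PID control with constant gains. In the present loop, every constant gain dissipates energy, and instability comes from the gain variation alone.

This paper finds the adaptation rate at which that instability begins. At high gain, each axis is a fast oscillator. The gain rises when the surface is large and falls as it crosses zero, which pumps the oscillation like a swing. The proofs use occupation measures, an idea taken from the singular perturbation theory of Artstein and Vigodner (1996), and a convex-order inequality that covers all resonances among the axes.

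For Lipschitz disturbances and zero or sufficiently small surrogates, there are three contributions.

- An explicit critical rate $\kappa^*$ is derived for every dimension and every surface exponent in $(0,1)$.
- Below $\kappa^*$, global ultimate boundedness and assignable accuracy are proved without assuming a bounded input rate.
- Above $\kappa^*$, exponential growth is proved on an open set of initial states. For a zero surrogate, the growth exponent is identified, and a disturbance that is eventually constant can trigger the growth from rest.

Section 2 formulates the loop, and Section 3 defines the critical rate. Section 4 proves the main results, Section 5 gives a tuning procedure, and Section 6 concludes.

## 2. System Modeling and Problem Statement

### 2.1. Canonical Implemented Loop

Let $m\ge1$, $\alpha,\beta,\Delta,\kappa,k_0>0$ and $0<\nu<1$. For an error $x\in\mathbb R^m$, set

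$$
w=\dot x,\qquad s=w+\alpha x,\qquad \phi(s)=\beta\operatorname{sgn}(s)|s|^\nu,\qquad y=\alpha w+\phi(s).
$$

Scalar functions act componentwise, and $\|\cdot\|$ is the Euclidean norm. The exact second-order surface is $\dot s+\phi(s)=\ddot x+y$. Replacing $\ddot x$ by a surrogate $a(t)$ gives the loop

$$
\ddot x=-y+u+d,\qquad \dot u=-k(y+a),\qquad
\dot k=\kappa\Big(\frac{k\|y+a\|}{\Delta}-k+k_0\Big).
\tag{1}
$$

Here $u$ is the adaptive input, $\Delta$ the boundary-layer width, $\kappa$ the adaptation rate and $k_0$ the gain floor. Table 1 identifies both layers of Lee et al. (2026a) with Eq. (1).

**Table 1.** Correspondence with the two control layers. The superscript $(1)$ marks the parallel branch.

| Eq. (1) | SMDO | ASMC |
|---|---|---|
| $x,\ d$ | $\tilde q,\ d_{\rm eff}$ | $\hat e,\ -a_n$ |
| $a$ | $\ddot q^{(1)}-\ddot{\hat q}^{(1)}$ | $\ddot{\hat q}^{(1)}-\ddot q_n$ |
| $\alpha,\beta,\Delta,\kappa$ | $\lambda_1,\lambda_2,\epsilon,\eta$ | $C_1,C_2,\delta,\gamma$ |
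| $k,\ k_0$ | $(L+L^*)/\epsilon,\ L^*/\epsilon$ | $(K+K^*)/\delta,\ K^*/\delta$ |

If the branch starts on the nominal trajectory and receives no disturbance model, it stays on that trajectory. Then $a\equiv0$ in both layers.

### 2.2. Problem Statement

The standing assumptions are:

- **(A1)** $d$ is Lipschitz, with $\|\dot d\|\le\Gamma$ almost everywhere.
- **(A2)** $a$ is Lipschitz, with $\|a\|\le\bar a$ and $\|\dot a\|\le\bar a$ almost everywhere.
- **(A3)** $k(0)\ge k_0$, which implies $k(t)\ge k_0$.

Put $v=u+d$, so that $\dot s=v-\phi(s)$. Solutions are unique in forward time. Indeed, monotonicity of $\phi$ gives $\frac{d}{dt}\|\delta s\|_1\le\|\delta u\|_1-\|\delta\phi\|_1$ for the difference of two solutions. A large multiple of this inequality absorbs the terms $\delta\phi$ in the other equations, and Grönwall's inequality applies.

If the exact acceleration were used, Eq. (1) would give $\dot v=\dot d-kv$, so $v$ would be bounded. Moreover,

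$$
\frac{d}{dt}\Big(\|v\|+\frac{\Delta k}{\kappa}\Big)\le\Gamma-\Delta(k-k_0),
$$

so $k$ would be bounded for every $\kappa$. The problem is to find the rates for which this remains true under (A2) with $\bar a$ zero or small.

### 2.3. Energy Balance

Define $\ell=\log k$, $p=v/\sqrt k$ and, on each axis,

$$
T_i=\frac{p_i^2}{2},\qquad
H_i=T_i+\frac{\alpha w_i^2}{2}+\frac{\beta|s_i|^{1+\nu}}{1+\nu},\qquad
Q_i=\alpha^2w_i^2+\alpha w_i\phi(s_i)+\phi(s_i)^2 .
$$

Then $Q_i\ge\frac12(\alpha^2w_i^2+\phi(s_i)^2)$ and $Q_i\ge\frac34y_i^2$. Equation (1) gives

$$
\dot s=\sqrt k\,p-\phi(s),\qquad
\dot p=-\sqrt k\,(y+a)-\tfrac12\dot\ell\,p+\dot d/\sqrt k,
\tag{2}
$$

$$
\frac{d}{dt}(H_i+a_iw_i)=-Q_i-\dot\ell\,T_i+\frac{v_i\dot d_i}{k}+\dot a_iw_i-a_iy_i .
\tag{3}
$$

## 3. Fast Oscillations and the Critical Adaptation Rate

### 3.1. Definition of the Critical Rate

Consider one axis with $x$ frozen. In the fast time, the leading part of Eq. (2) is $s'=p$, $p'=-y$. It conserves the energy $H$, which is $C^1$, strictly convex and coercive in $(s,p)$. Each nonempty level set is therefore an equilibrium or a periodic orbit.

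At $x=0$, the restoring force and the potential are

$$
g(s)=\alpha s+\phi(s),\qquad G(s)=\int_0^s g .
$$

Let $\langle\cdot\rangle_h$ denote the time average on the orbit $T+G=h>0$. For an even function $f(s)$,

$$
\langle f\rangle_h=\frac{I_f(h)}{I_1(h)},\qquad
I_f(h)=\int_0^{G^{-1}(h)}\frac{f(s)\,ds}{\sqrt{h-G(s)}} .
$$

Define

$$
Y(h)=\langle|g|\rangle_h,\qquad D(h)=\langle Q\rangle_h,\qquad
N(h)=\langle T\rangle_h-\frac h3=\frac13\langle sg-G\rangle_h>0 .
$$

The last equality follows from $(sp)'=2T-sg$. The substitution $G=h\xi$, with $\gamma=g\circ G^{-1}$, gives $I_{|g|}=2\sqrt h$ and

$$
\langle|g|T\rangle_h=\frac h3Y(h),\qquad
\frac1{Y(h)}=\int_0^1\frac{d\xi}{2\gamma(h\xi)\sqrt{1-\xi}} .
\tag{4}
$$

Thus $Y$ increases continuously from $0$ to $\infty$. Let $h_*$ be the unique solution of $Y(h_*)=\Delta$. The **critical rate** is

$$
\boxed{\;
\kappa^*=\frac{D(h_*)}{N(h_*)}
=6\,\frac{\big\langle\alpha^2s^2+\alpha\beta|s|^{1+\nu}+\beta^2|s|^{2\nu}\big\rangle_{h_*}}
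{\big\langle\alpha s^2+\frac{2\nu}{1+\nu}\beta|s|^{1+\nu}\big\rangle_{h_*}}\; }
\tag{5}
$$

It does not depend on $m$, $k_0$ or $\Gamma$. The mean energy rate of a single oscillating axis will be

$$
F(h)=\Big\langle-Q-\kappa\Big(\frac{|g|}{\Delta}-1\Big)T\Big\rangle_h
=\kappa N-D-\frac{\kappa h}{3}\Big(\frac Y\Delta-1\Big).
\tag{6}
$$

### 3.2. Properties of a Single Axis

**Lemma 1 (Monotonicity of the threshold).** *The ratio $D/N$ is nonincreasing and exceeds $6\alpha$. It tends to $\infty$ as $h\to0$ and to $6\alpha$ as $h\to\infty$.*

*Proof.* For $s>0$, the ratio $\omega=\phi/g$ decreases from $1$ to $0$. Put $\delta=1-\nu$ and $c=\delta/(1+\nu)\in(0,1)$. Then $sg'/g=1-\delta\omega$ and $2G/(sg)=1+c\omega$. Since $Q/g=\alpha s+\phi^2/g$, differentiation yields

$$
\Big(\frac Qg\Big)'=\alpha A,\qquad
\Big(\frac{sg-G}{g}\Big)'=\frac{Gg'}{g^2}=\frac B2,
\tag{7}
$$

where

$$
A=1-\delta\omega^2+\frac{\nu\omega^2}{1-\omega},\qquad
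B=(1-\delta\omega)(1+c\omega)=1-c\nu\omega-c\delta\omega^2 .
$$

The function $B$ lies in $(0,1)$ and decreases in $\omega$. Also,

$$
A-B=\nu\Big[c\omega(1-2\omega)+\frac{\omega^2}{1-\omega}\Big].
$$

Its $\omega$-derivative is at least $\nu[c(1-4\omega)+2\omega+3\omega^2]\ge\nu c(1-2\omega+3\omega^2)>0$. Hence $A/B$, as a function of $s$, decreases from $\infty$ to $1$.

Integration by parts gives

$$
I_Q=2\alpha\int_0^\infty A\sqrt{(h-G)_+}\,ds,\qquad
\frac DN=6\alpha\,\frac{\int_0^\infty A\sqrt{(h-G)_+}\,ds}{\int_0^\infty B\sqrt{(h-G)_+}\,ds}.
\tag{8}
$$

Thus $D/(6\alpha N)$ is a weighted mean of $A/B$, which gives the lower bound and the first limit. For $h<h'$, the ratio of the weights, $\sqrt{(h-G)_+/(h'-G)}$, is nonincreasing in $s$. Chebyshev's covariance inequality then gives the monotonicity. Finally, divide both integrals by $\sqrt h$ and let $h\to\infty$. Any fixed interval contributes a bounded amount while the denominator diverges, which gives the second limit. ∎

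**Lemma 2 (Sign of the energy rate).** *If $\kappa<\kappa^*$, then $F<0$ on $[h_*,\infty)$. If $\kappa>\kappa^*$, there is $h_\infty>h_*$ such that $F>0$ on $[h_*,h_\infty)$ and $F<0$ on $(h_\infty,\infty)$.*

*Proof.* Let

$$
f=\frac{F}{hY}=\frac{\kappa I_T-I_Q}{2h^{3/2}}-\frac{\kappa}{3\Delta},
\qquad I_T=\int_0^\infty\sqrt{(h-G)_+}\,ds .
$$

Here $I_T'=I_1/2$, and $I_Q'>0$ by Eq. (8). Therefore

$$
2h^{5/2}f'=-\tfrac32I_1(\kappa N-D)-hI_Q' .
$$

At a zero of $F$ in $[h_*,\infty)$, Eq. (6) gives $\kappa N\ge D$, so $f'<0$. There is thus at most one such zero, and the sign changes there from positive to negative. The claims follow because $F(h_*)=(\kappa-\kappa^*)N(h_*)$, and $F<0$ whenever $Y>3\Delta$. ∎

**Lemma 3 (Position drift).** *For frozen $x\ne0$, the time average of $xw$ is negative on every level set.*

*Proof.* By symmetry, take $x>0$. As a function of $w$, the potential $U=H-T$ has derivative $U'=\alpha w+\phi(w+\alpha x)$. Its minimizer is negative, which settles the case of the equilibrium.

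For $r>\min U$, let $w_-<w_+$ solve $U=r$. The average of $w$ on the level $h$ is a positive multiple of

$$
\int_{\min U}^{h}\Big[\frac{w_+}{U'(w_+)}-\frac{w_-}{U'(w_-)}\Big]\frac{dr}{\sqrt{h-r}} .
$$

The bracket is negative if $w_+\le0$. If $w_+>0$, then $U(-w_+)<U(w_+)$, so $|w_-|>w_+$. Consequently,

$$
\frac{U'(w_+)}{w_+}>\alpha+\frac{\phi(w_+)}{w_+}>\alpha+\frac{\phi(w_-)}{w_-}>\frac{U'(w_-)}{w_-}>0,
$$

and the bracket is again negative. ∎

### 3.3. Coupling Among the Axes

The axes share one gain, so their phases can be correlated. The first identity in Eq. (4) survives as an inequality on the most energetic axis, whatever the correlation.

**Lemma 4 (Dominant-axis inequality).** *Let $(s_i,p_i)$, $1\le i\le m$, have any joint distribution whose marginals are the time distributions on levels $h_i$ at $x=0$. If $h_j=h=\max_ih_i>0$, then*

$$
\mathsf E\big[\|g(s)\|\,T_j\big]\ge\frac h3\,\mathsf E\|g(s)\| .
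$$

*Proof.* Discard the axes with $h_i=0$. The variable $Z_i=|g(s_i)|/Y(h_i)$ has mean one. It is an increasing function of $\xi_i=G(s_i)/h_i$, whose density on $(0,1)$ is

$$
\frac{Y(h_i)}{2\gamma(h_i\xi)\sqrt{1-\xi}} .
$$

By Eq. (7), $d\log\gamma/d\log G=B/2$ increases with $G$. Hence $\gamma(h\xi)/\gamma(h_i\xi)$ is nondecreasing in $\xi$, and so is the ratio of the density of $\xi_i$ to that of $\xi_j$. Every quantile of $\xi_i$ is therefore at least the corresponding quantile of $\xi_j$. On the other hand,

$$
\mathsf E[Z_i;\ \xi_i\le r]=1-\sqrt{1-r}
$$

for every $i$. It follows that the integral of the quantile function of $Z_i$ over any interval $[0,r]$ is at least that of $Z_j$. For bounded variables with equal means, the theorem of Hardy et al. (1929) turns this into

$$
\mathsf E\psi(Z_i)\le\mathsf E\psi(Z_j)\quad\text{for every continuous convex }\psi .
\tag{9}
$$

Choose $\psi$ on $[0,\infty)$ with $\psi'(z)=\gamma^{-1}(Y(h)z)/h-\frac23$, so that $\psi'(Z_j)=\frac13-T_j/h$. Clearly $\psi'$ is increasing. So is $\psi'(z)/z$, because $(G/g)'=1-B/2>0$. Thus both $\psi(z)$ and $\psi(\sqrt z)$ are convex.

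Let $\pi_i$ be proportional to $Y(h_i)^2$ with sum one. Then $Z=(\sum\pi_iZ_i^2)^{1/2}$ is a constant multiple of $\|g(s)\|$. The two convexity properties give

$$
(Z-Z_j)\psi'(Z_j)\le\psi(Z)-\psi(Z_j)\le\sum_i\pi_i\psi(Z_i)-\psi(Z_j).
$$

By Eq. (9), $\mathsf E[Z\psi'(Z_j)]\le\mathsf E[Z_j\psi'(Z_j)]$. The right side vanishes by Eq. (4). ∎

## 4. Boundedness and Stability Analysis

Throughout this section, $m,\alpha,\beta,\nu,\Delta,\kappa$ are fixed unless stated otherwise, and (A1)–(A3) hold.

### An energy bound at every adaptation rate

**Lemma 5 (Ultimate energy bound).** *Given $\Gamma$, $\bar a$ and $\underline k>0$, there is $\bar H$ such that, whenever $k_0\ge\underline k$, every solution exists for all $t\ge0$ and eventually satisfies $\sum_iH_i\le\bar H$.*

*Proof.* Constants $C$ below are independent of the solution and of $k_0\ge\underline k$. The function $\sigma(x)=g^{-1}(\alpha^2x)$ is $C^1$, with $0\le\sigma'\le\alpha$ and $\sigma'\to\alpha$ as $|x|\to\infty$. Put $\zeta_i=s_i-\sigma(x_i)$. Since $y_i=g(s_i)-g(\sigma(x_i))$,

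$$
|y_i|\ge\alpha|\zeta_i|,\qquad
\dot\zeta_i=v_i+\varrho_i,\qquad
\varrho_i=-y_i+(\alpha-\sigma'(x_i))w_i .
$$

Let $M=(2\Delta+\bar a)/\alpha$. On the strip $|\zeta_i|\le2M$, the quantity $y_i$ is bounded because $g$ is uniformly continuous. There, $w_i$ is bounded when $x_i$ is bounded, and $\alpha-\sigma'$ is small when $|x_i|$ is large. Hence $\varrho_i^2\le\varepsilon Q_i+C_\varepsilon$ on the strip, for every $\varepsilon>0$.

Take $\chi\in C^1$ with $0\le\chi'\le1$, $\chi'=1$ on $[-M,M]$ and $\chi'=0$ outside $[-2M,2M]$. Put $R=1+\|y+a\|/\Delta$. Then $\dot\ell\ge\kappa(R-2)$ and $|\dot\ell|\le\kappa R$. Since $R\ge3$ when $|\zeta_i|>M$,

$$
\dot\ell+2\kappa\chi'(\zeta_i)\ge\kappa R/3 .
$$

Define $V_i=H_i+a_iw_i-2\kappa\chi(\zeta_i)v_i/k$. The derivative of its last term is

$$
-2\kappa\chi'\Big(2T_i+\frac{v_i\varrho_i}{k}\Big)
+2\kappa\chi\Big(y_i+a_i-\frac{\dot d_i}{k}+\frac{\dot\ell\,v_i}{k}\Big).
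$$

Use Eq. (3), the bound $|v_i\varrho_i|/k\le T_i+\varrho_i^2/(2\underline k)$, and Young's inequality to obtain

$$
\begin{aligned}
\dot V_i&\le-Q_i-(\dot\ell+2\kappa\chi')T_i+\frac{\kappa\chi'\varrho_i^2}{\underline k}+C\sqrt{Q_i}+CR\big(1+\sqrt{T_i}\big)\\
&\le-\tfrac12Q_i-\tfrac\kappa6RT_i+CR .
\end{aligned}
$$

Since $1\le R\le C(1+\sqrt{\sum Q_i})$, the sum $V=\sum V_i$ satisfies

$$
\dot V\le-\tfrac14\sum Q_i-\tfrac\kappa6\sum T_i+C .
$$

Moreover, $|V-\sum H_i|\le C\sqrt{\sum H_i}$, and $\sum(Q_i+T_i)\to\infty$ as $\sum H_i\to\infty$. Thus $\dot V\le-1$ above a fixed level of $V$. The energy and $\dot\ell$ are bounded on the interval of existence, which excludes finite escape and proves the claim. ∎

### Averaging at high gain

Put $\theta=k_0/k$. Use the state $z=(x,s,p,\theta)$, with $\theta\in[0,1]$, and the slow variables $S=(x,H_1,\dots,H_m,\theta)$. For a $C^1$ function $b(x,H_1,\dots,H_m)$, define

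$$
\Lambda=\kappa\Big(\frac{\|y\|}{\Delta}-1+\theta\Big),\qquad
e_i=-Q_i-\Lambda T_i,\qquad
\mathcal Db=\sum_i\big(w_i\partial_{x_i}b+e_i\partial_{H_i}b\big).
$$

A compactly supported probability measure $\mu$ on the $z$-space is called *orbital* if, conditionally on $S$, each pair $(s_i,p_i)$ has the time distribution on its level set. Independence of the axes is not required. An orbital measure is called *stationary* if $\int\mathcal Db\,d\mu=0$ for every such $b$.

**Lemma 6 (High-gain averaging).** *The orbital measures on a compact set form a weakly compact family.*

*Consider solutions on intervals $J_n$ with $\inf|J_n|>0$, a common $\Gamma$, and possibly different floors $k_0$. Suppose that $z$ stays in a fixed compact set, $\min_{J_n}k\to\infty$ and $\bar a\to0$. Along a subsequence, the time distributions of $z$ converge to an orbital measure $\mu$, and*

$$
\frac{[\ell]_{J_n}}{|J_n|}\to\int\Lambda\,d\mu,\qquad
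\frac{[b]_{J_n}}{|J_n|}\to\int\mathcal Db\,d\mu ,
\tag{10}
$$

*where brackets denote increments. If $|J_n|\to\infty$, then $\mu$ is stationary.*

*Proof.* Let $\mathcal L_i=p_i\partial_{s_i}-y_i\partial_{p_i}$. A measure is orbital exactly when

$$
\int\varphi(S)\,\mathcal L_if(s_i,p_i)\,d\mu=0
\quad\text{for all }i\text{ and all }\varphi,f\in C^1 .
\tag{11}
$$

Necessity is immediate. For sufficiency, disintegrate with respect to $S$ and use a countable dense family of functions $f$. Almost every conditional measure then annihilates all $\mathcal L_if$. A level set that is not a point is a closed $C^1$ curve on which the vector field does not vanish. Every continuous function of zero time average on it equals $\mathcal L_if$, where $f$ is a $C^1$ extension of its time primitive. The conditional marginal is therefore the time distribution. Condition (11) is weakly closed, which proves compactness.

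For any $C^1$ function $\Psi(z)$, Eq. (2) and $\dot\theta=-\theta\dot\ell$ give

$$
\frac{d}{dt}\frac{\Psi}{\sqrt k}=\sum_i\mathcal L_i\Psi+O(k^{-1/2}+\bar a).
$$

Take $\Psi=\varphi(S)f(s_i,p_i)$, note that $\mathcal L_lS=0$ for all $l$, and average over $J_n$. This gives Eq. (11) for any weak limit.

The first limit in Eq. (10) follows from $\dot\ell=\Lambda+O(\bar a)$. For the second, evaluate $b$ at $x$ and $H_i+a_iw_i$, apply Eq. (3), and use the uniform continuity of $b$ and $\nabla b$. Since $b$ is bounded on the compact set, its averaged increment vanishes when $|J_n|\to\infty$. ∎

**Lemma 7 (Stationary measures).** *Every stationary measure $\mu$ is supported on $x=0$. If $\kappa<\kappa^*$ and $\int\Lambda\,d\mu\ge0$, then $\mu$ is the point mass at $x=s=p=0$, $\theta=1$.*

*Proof.* The first claim follows from Lemma 3 with $b=\|x\|^2$.

Let $h=\max_iH_i$, and let $\bar e$ be the mean of $e_j$ over the maximizing indices. For $\varphi\in C_c(0,\infty)$, apply stationarity to $b=\int_0^{\|H\|_q}\varphi$, where $\|H\|_q$ is the $q$-norm of $(H_1,\dots,H_m)$. Letting $q\to\infty$, bounded convergence gives $\int\varphi(h)\bar e\,d\mu=0$. Hence

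$$
\mathsf E[\bar e\mid h]=0\quad\text{almost surely on }\{h>0\}.
\tag{12}
$$

For a maximizing index $j$, the inequalities $\|y\|\ge|y_j|$ and $\theta\ge0$ give $\mathsf E[e_j\mid S]\le F(h)$. By Eq. (12) and Lemma 2, $h<h_*$ almost surely.

On $\{h>0\}$, Lemma 4 and $\langle T\rangle_h=N+h/3$ give a second estimate:

$$
\mathsf E[e_j\mid S]\le-D(h)+\kappa(1-\theta)N(h)-\frac h3\,\mathsf E[\Lambda\mid S].
$$

By Eq. (12) and Lemma 1,

$$
\frac h3\,\mathsf E[\Lambda\mid h]\le\kappa N(h)-D(h)\le(\kappa-\kappa^*)N(h)<0 .
$$

On $\{h=0\}$, one has $\Lambda=\kappa(\theta-1)\le0$. Thus $\int\Lambda\,d\mu\ge0$ forces $h=0$ and $\theta=1$ almost surely. ∎

### Trapping regions

A *rest box* is the set on which all the functions $x_i^2/\epsilon_1^2$ and $H_i/\epsilon_2$ are at most one. For $\kappa>\kappa^*$, an *oscillation box* is obtained by replacing $H_1/\epsilon_2$ with $(H_1-h_\infty)^2/\epsilon_3^2$. Denote the defining functions by $b_l$. A *face* is the part of the box where a given $b_l$ equals one, and the *core* is the set where all $b_l<1/2$.

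**Lemma 8 (Trapping).** *Fix $\Gamma$ and, for oscillation boxes, also $k_0$. There are boxes of each kind with arbitrarily small widths $\epsilon_l$, each having constants $k_1,\bar a_1>0$ with the following property. If $\bar a\le\bar a_1$, a solution starting in the core stays in the box as long as $k\ge k_1$.*

*The oscillation boxes can be chosen so that $\int\Lambda\,d\mu$ and $\int T_1\,d\mu$ have a positive lower bound over orbital measures on the box.*

*Proof.* For oscillation boxes, $k_0$ is fixed, so high-gain limits have $\theta=0$. Only such measures are considered on their faces. The widths are first chosen so that

$$
\int\mathcal Db_l\,d\mu<0\quad\text{for every orbital }\mu\text{ on the face }b_l=1 .
\tag{13}
$$

On the faces $|x_i|=\epsilon_1$, this is Lemma 3. At $x=0$ and for all small $H_i>0$,

$$
\mathsf E[e_i\mid S]\le\big\langle-Q+\tfrac\kappa2sg\big\rangle_{H_i}<0,
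\tag{14}
$$

because $Q/(sg)\to\infty$ as $s\to0$. When $x=0$, $\theta=0$ and $H_i=0$ for $i\ge2$, Lemma 2 gives

$$
(H_1-h_\infty)\,\mathsf E[e_1\mid S]=(H_1-h_\infty)F(H_1)<0
\quad(h_*<H_1\ne h_\infty).
\tag{15}
$$

For $x=0$ and $H_1>h_*$, the conditional means of $\Lambda$ and $T_1$ are positive.

Choose $\epsilon_3<h_\infty-h_*$ if it is needed, then $\epsilon_2$ small enough that Eq. (14) holds on $(0,\epsilon_2]$, and then $\epsilon_1$. By weak compactness, the strict inequalities persist when $\epsilon_2$ and then $\epsilon_1$ are sufficiently small. This proves Eq. (13) and the positive lower bounds.

Inside the box, for $k\ge1$ and $\bar a\le1$, Eq. (3) gives

$$
|b_l(t)-b_l(t')|\le C(|t-t'|+\bar a).
\tag{16}
$$

Call $\tau>0$ *good* if, for some $k_1$ and $\bar a_1$, no solution segment of duration $\tau$ in the box with $k\ge k_1$ and $\bar a\le\bar a_1$ ends on a face. If $\tau$ is not good, Lemma 6 gives an index $l$ and an orbital measure with $\int\mathcal Db_l\,d\mu\ge0$. By Eq. (16), this measure is supported where $b_l\ge1-C\tau$. A sequence of such $\tau$ tending to zero would contradict Eq. (13), so all small $\tau$ are good.

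Fix a good $\tau$ and reduce $\bar a_1$ so that $C(\tau+\bar a_1)<1/2$. A solution from the core cannot reach a face within time $\tau$, by Eq. (16). It cannot first reach one later, since $\tau$ is good. ∎

### Main results

**Theorem 1 (Global boundedness and accuracy below the critical rate).** *Assume (A1)–(A3) and $\kappa<\kappa^*$.*

*(i) For every $k_0>0$ and $\Gamma\ge0$, there are $\bar a_1>0$ and $C_0$ such that, if $\bar a\le\bar a_1$, every solution satisfies*

$$
\limsup_{t\to\infty}\big(\|x\|+\|\dot x\|+\|u+d\|+\|\dot u\|+k\big)\le C_0 .
$$

*(ii) For every $\Gamma\ge0$ and $\varepsilon>0$, there are $k_2,\bar a_2>0$ such that, if $k_0\ge k_2$ and $\bar a\le\bar a_2$, every solution satisfies*

$$
\limsup_{t\to\infty}\big(\|x\|+\|\dot x\|\big)\le\varepsilon .
$$

*Proof.* (i) Take $\bar H$ from Lemma 5 with $\bar a=1$ and $\underline k=k_0$. There is an integer $n$ such that, for $\bar a\le1/n$, the function $\ell$ drops by at least one over every interval of length $n$ on which $\sum H_i\le\bar H$ and $k\ge n$. Otherwise, Lemma 6 would produce a stationary measure with $\theta=0$ and $\int\Lambda\,d\mu\ge0$, contrary to Lemma 7.

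Let $C$ bound $|\dot\ell|$ on $\sum H_i\le\bar H$. For all large $t$,

$$
\ell(t+n)\le\max\{\ell(t)-1,\ \log n+Cn\}.
$$

Hence $\limsup\ell\le\log n+Cn$. The other bounds follow from the energy bound, $v=\sqrt k\,p$ and Eq. (1).

(ii) Choose a rest box from Lemma 8 on which $\|x\|+\|w\|\le\varepsilon$. Since $k\ge k_0$, it suffices to show that every solution enters its core when $k_0$ is large and $\bar a$ is small.

Suppose that, for each $n$, some solution with $k_0\ge n$ and $\bar a\le1/n$ avoids the core. Take $\bar H$ from Lemma 5 with $\underline k=\bar a=1$. Since $\ell$ is bounded below, there is an interval $J_n$ of length at least $n$ on which $\sum H_i\le\bar H$ and $[\ell]_{J_n}/|J_n|\ge-1/n$. By Lemmas 6 and 7, a subsequence of the time distributions converges to a point mass in the core. This is impossible, because the core is open and is never visited. ∎

**Theorem 2 (Exponential growth above the critical rate).** *Assume (A1)–(A3) and $\kappa>\kappa^*$. For every $k_0>0$ and $\Gamma\ge0$, there are $\bar a_1,\lambda_0>0$ and a nonempty open set $\mathcal O$ of initial values $(x,\dot x,v,k)$ such that, if $\bar a\le\bar a_1$, every solution from $\mathcal O$ satisfies*

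$$
\liminf_{t\to\infty}\frac{\log k(t)}{t}\ge\lambda_0,\qquad
\limsup_{t\to\infty}\frac{\log\|u(t)\|}{t}\ge\frac{\lambda_0}{2}.
$$

*If $a\equiv0$, these solutions satisfy, with $\lambda=\kappa\,(Y(h_\infty)/\Delta-1)>0$,*

$$
x(t)\to0,\qquad
\frac{\log k(t)}{t}\to\lambda,\qquad
\limsup_{t\to\infty}\frac{\log\|u(t)\|}{t}=\frac\lambda2 .
$$

*Proof.* Take an oscillation box from Lemma 8. By Lemma 6, after increasing $k_1$ and decreasing $\bar a_1$, there is $\lambda_0>0$ with the following property. On every unit interval spent in the box with $k\ge k_1$, both the increment of $\ell$ and the mean of $T_1$ are at least $\lambda_0$.

Let $\mathcal O$ consist of the states in the core with $k>\max\{k_0,e^\kappa k_1\}$. Since $\dot\ell\ge-\kappa$, induction over unit intervals shows that $k\ge k_1$ throughout, that the solution stays in the box, and that $k(n)\ge e^{\lambda_0n}k(0)$. Each unit interval contains a time at which $v_1^2\ge2\lambda_0k$. As $d$ grows at most linearly, the first two assertions follow.

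Now let $a\equiv0$. For any $t_n\to\infty$, apply Lemma 6 on $J_n=[\sqrt{t_n},t_n]$. Every limit measure is stationary with $\theta=0$, and $x=0$ on its support by Lemma 7. For $i\ge2$, the choice $b=H_i$ and Eq. (14) give $H_i=0$. The choice $b=(H_1-h_\infty)^2$ and Eq. (15) then give $H_1=h_\infty$. Thus $\int\Lambda\,d\mu=\lambda$. Since $\ell(\sqrt{t_n})=O(\sqrt{t_n})$, Eq. (10) yields $\ell(t)/t\to\lambda$. The exponent of $u$ follows from $\|v\|\le C\sqrt k$ and the lower bound above.

The same limit measure shows that the solution enters the core of every oscillation box at arbitrarily late times. Since $k\to\infty$, Lemma 8 traps it in boxes with arbitrarily small $\epsilon_1$. Hence $x\to0$. ∎

Because $y$ is bounded, the total command $u-y$ of the layer has the same exponentially growing peaks. For $a\equiv0$, a record of the position error alone would suggest convergence.

**Corollary 1 (The factor six).** *Let $a\equiv0$, and fix $m,\alpha,\beta,\nu,\kappa,k_0$. The gain is bounded for every $\Delta>0$, every Lipschitz disturbance and every initial state satisfying (A3) if and only if $\kappa\le6\alpha$.*

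*Proof.* By Lemma 1, $\kappa^*>6\alpha$ for every $\Delta$, and $\kappa^*\to6\alpha$ as $\Delta\to\infty$. Apply Theorems 1 and 2. ∎

**Corollary 2 (Growth triggered from rest).** *Let $a\equiv0$, $\kappa>\kappa^*$ and $k(0)\ge k_0$. There is a Lipschitz disturbance, zero initially and constant after a finite time, for which the solution from $x=\dot x=u=0$ has the behavior in Theorem 2.*

*Proof.* Excite only the first axis. Fix an odd integer $q\ge1/\nu$ and prescribe $s=\psi^q$ with $\psi$ smooth. This determines $x,y,k,u$ in turn. The disturbance $d=\dot s+\phi(s)-u$ realizes the motion and is Lipschitz on bounded intervals.

Choose $\psi_0\not\equiv0$, supported in $(0,1)$, with $\int_0^1e^{\alpha t}\psi_0^q\,dt=0$. The pulse $s=c\,\psi_0^q$ returns $(x,s)$ to zero. During it, $y=c\alpha w_0+O(c^\nu)$ for a fixed function $w_0\not\equiv0$. For large $c$, therefore, $\int_0^1|y|\,dt\ge2\Delta$, and the pulse raises $\ell$ by at least $\kappa$.

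Repeat this pulse $n$ times. Then append a fixed unit-time arc $s=\psi_1^q$, where $\psi_1$ vanishes near $0$, $\int_0^1e^{\alpha t}\psi_1^q\,dt=0$ and $G(\psi_1(1)^q)=h_\infty$. At its end, $x=0$ and $k\ge k_0e^{(n-1)\kappa}$, while $v=\dot s+\phi(s)$ does not depend on $n$. Hence $H_1\to h_\infty$ as $n\to\infty$. For large $n$, the state lies in the set $\mathcal O$ constructed for $\Gamma=0$. Hold $d$ constant from then on. ∎

## 5. Tuning Summary

For either layer with a zero surrogate, the results give the following procedure.

1. *Surface selection.* Choose $\alpha$, $\beta$, $\nu$ and $\Delta$.
2. *Adaptation rate.* Any $\kappa\le6\alpha$ is admissible. For a larger rate, solve $Y(h_*)=\Delta$ using Eq. (4), and check $\kappa<\kappa^*$ using Eq. (5).
3. *Accuracy.* Increase the floor $k_0$. By Theorem 1(ii), any positive error tolerance is met once the floor is large enough for the disturbance rate.
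4. *Retuning.* Repeat step 2 whenever the boundary layer is widened, because $\kappa^*$ is nonincreasing in $\Delta$. Raising the floor does not remove the instability above $\kappa^*$.

The simulations of Lee et al. (2026a) use $\alpha=2$ and $\kappa\le3$, which is below $6\alpha=12$. Their bounded gain histories are therefore consistent with these results. For zero or sufficiently small surrogates, the bounded input rate that they assume holds automatically below $\kappa^*$ and fails on an open set above it.

## 6. Conclusion

This paper determined a sharp adaptation-rate threshold for the second-order-surface adaptive loop with a zero or sufficiently small surrogate acceleration and a Lipschitz disturbance. Below the threshold, the acceleration can be omitted while global boundedness and assignable accuracy are retained. Above it, the loop has an open set of exponentially growing solutions, although its exact-acceleration counterpart has bounded gain at every rate. The threshold is the same for any number of axes.

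The case $\kappa=\kappa^*$ remains open. The ultimate bounds, the required gain floor and the admissible surrogate size come from compactness arguments and are not explicit. Large surrogate signals, measurement noise, sampling and saturation are not covered.
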